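# How Many Components Does a Mixture of Multilayer Perceptrons Need to Replace a Gate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of multilayer perceptrons, neither the mixing probabilities nor the noise variances depend on the input. We ask how well such a mixture, with $p$ components of unrestricted width, can approximate a gated mixture of finitely many distinct Gaussian experts. We assume a positive $C^1$ gate, bounded continuous means, continuous variances bounded away from zero and infinity, and an input with a positive density. The best Kullback–Leibler loss is $\exp(-\Theta(p))$ if the law of the active expert's variance depends on the input. It is $\exp(-\Theta(p\log p))$ if that law is constant and the gate is not. The upper bounds use mixing probabilities that serve all Gaussian mixtures with parameters in a fixed compact set at once. For location mixtures, such universal probabilities reach an $L^1$ error $e^{-cp\log p}$ when the variance is slightly understated. With the true variance, their best worst-case error is $\exp(-(1+o(1))\sqrt{p\log p})$.

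## 1 Introduction

Time series with changes of regime are often described by several local regressions and a rule for choosing among them. In gated experts (Jacobs et al., 1991; Weigend et al., 1995), the probability of each regime depends on the past. In the mixtures of multilayer perceptrons of Olteanu and Rynkiewicz (2008), it is constant. These authors estimate the number of components when their model contains the truth, and they remark that a gate would suit their laser series better. This suggests a question: if the data come from gated experts, how many ungated components make up for the missing gate?

For two experts with the same variance, there is a simple construction. Give component $i$ the probability $2^{-i}$, and let it follow one expert or the other according to the $i$-th binary digit of the gate. The error is $O(2^{-p})$. Since $p$ probabilities have only $2^p$ subset sums, this may seem optimal.

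We show that it is not, and we find the right order of the exponent. Under the regularity conditions (H) of Section 3, and with no bound on the number of hidden units, the loss is $\exp(-\Theta(p\log p))$ when the gate moves probability only between experts of the same constant variance. It is $\exp(-\Theta(p))$ as soon as the law of the variance depends on the input.

Mixtures with constant probabilities and flexible regressions are known to approximate conditional densities. Norets (2010) gives a construction by conditional quantiles, and Barrientos et al. (2012) and Pati et al. (2013) prove support and consistency results. When the weights are adapted to each density, moment matching gives exponential rates (Ghosal and van der Vaart, 2001). For compactly supported location mixtures, the optimal order with adapted weights is $\exp(-\Theta(p\log p))$ (Ma, Wu and Yang, 2025). We reach this order with weights fixed in advance. We know of no earlier matching bounds for constant weights.

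Our upper bounds adapt the topological method of Bondarenko et al. (2013) and Kane (2015). It was applied to doubling measures by Gilboa and Peled (2017), and to prescribed weights on compact manifolds by Ehler et al. (2021). Here one list of weights must serve a whole family of measures with unbounded support and deep valleys.

Our lower bounds start from the count of sign changes of Kalai et al. (2010). Stability results for location-scale mixtures, such as those of Moitra and Valiant (2010), Ho and Nguyen (2016) and Zhang and Zhang (2026), keep the number of components fixed. We need the dependence on $p$, with no separation and no lower bound on the weights.

Section 2 constructs the universal weights. Section 3 applies them to perceptrons and proves the lower bounds. Examples and open questions follow.

## 2 Approximation by Gaussian mixtures with prescribed weights

**Definitions and statement**

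We write $\varphi_v$ for the density of $\mathcal N(0,v)$, $\xi$ for a standard Gaussian variable and $\bar\Phi(t)=\mathbb P(\xi>t)$. The positive constants $c,C$ may change from line to line.

Fix $M>0$ and $0<v_-\le v_+$. Let $\mathcal M$ be the set of all mixtures, finite or not, of densities $\varphi_v(\cdot-m)$ with $|m|\le M$ and $v_-\le v\le v_+$. Define
$$e_p(s)=\inf_{\pi}\ \sup_{f\in\mathcal M}\ \inf_{z\in\mathbb R^p}\Big\|f-\sum_{i=1}^p\pi_i\varphi_s(\cdot-z_i)\Big\|_1,$$
where $\pi$ ranges over probability vectors. The weights are thus chosen before the density.

**Theorem 1.** *There is $c=c(M,v_-,v_+)>0$ such that the following hold for large $p$.*

*(a) $e_p(v_-/2)\le e^{-cp}$.*

*(b) If $v_-=v_+=v$, then $e_p(s_p)\le e^{-cp\log p}$ for some $s_p<v$ with $v-s_p=O(p^{-1/3})$.*

*(c) If $v_-=v_+=v$, then $e_p(v)=\exp\big(-(1+o(1))\sqrt{p\log p}\big)$.*

**Some tools**

We use two classical inequalities. By Cramér's inequality, the Hermite polynomials $h_k$ that are orthonormal for $\varphi_1$ satisfy $|h_k(t)|\le 2e^{t^2/4}$. By Freud (1971), there is an absolute constant $C_0$ such that $\mathbb E|R'(\xi)|\le C_0\sqrt r\,\mathbb E|R(\xi)|$ for every polynomial $R$ of degree at most $r$. We also need a standard inequality of Remez type.

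**Lemma 1.** *Let $S\subset\mathbb R$ have measure at least $\lambda>0$, let $z\in\mathbb C$ be within distance $\Delta$ of every point of $S$, and let $N\ge1$. Then $S$ contains $N+1$ points whose Lagrange polynomials satisfy $\sum_j|L_j(z)|\le(C\Delta/\lambda)^N$. Moreover, if $\deg P\le N$,*
$$|P(z)|\le\frac2\lambda\Big(\frac{C\Delta}{\lambda}\Big)^N\int_S|P|.$$

*Proof.* Choose the points one at a time, at mutual distances at least $\lambda/(3N)$. The sum is at most $(3N\Delta/\lambda)^N\sum_j 1/(j!(N-j)!)\le(6e\Delta/\lambda)^N$. For the second claim, apply the first to the part of $S$ where $|P|\le(2/\lambda)\int_S|P|$, which has measure at least $\lambda/2$. ∎

Finally, suppose that $k$ nonnegative masses have sum $a$. We can subtract the weights
$$\frac ak\Big(1-\frac1k\Big)^{i-1},\qquad i=1,2,\dots\tag{1}$$
in turn, each from the currently largest mass. No mass becomes negative, because each weight is $1/k$ of what remains. We call this the *greedy rule*. It expresses the known covering of a simplex by smaller copies of itself (see Broomhead et al., 2004).

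**A quadrature with universal weights**

**Proposition 1.** *Let $V\ge1$. For large $r$, there is a probability vector $\pi$ with at most $C(V)r$ entries, depending only on $r$ and $V$, with the following property. Let the law of $Z$ be any mixture of laws $\mathcal N(m,v)$ with $|m|\le A:=r^{1/6}$ and $1\le v\le V$. Then there are nodes $z_i$ and an index $I=I(Z)$ of law $\pi$ such that $|z_I|\le|Z|+1$ and*
$$\mathbb EP(z_I)=\mathbb EP(Z)\qquad\text{whenever }\deg P\le r.$$

**Proof of Proposition 1**

Let $\rho$ be the density of $Z$, and put $\|R\|=\mathbb E|R(Z)|$. For $\deg R\le r$,
$$\|R'\|\le C_0\sqrt r\,\|R\|,\qquad |R(z)|\le C^re^{|z|\sqrt r}\|R\|.\tag{2}$$
The first bound is Freud's inequality, applied to each component and averaged. The second is Lemma 1 on $[-\sqrt r,\sqrt r]$, where $\rho\ge C^{-r}$. Put $h=c_0/\sqrt r$, where $e^{3C_0c_0}-1\le1/20$. We first choose the weights and provisional nodes $\zeta_i$, and then correct the nodes.

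*The tails.* Write $Z=T(\xi)$ with $T$ increasing. Comparing tail probabilities gives $t-A\le T(t)\le A+\sqrt V\,t$ for $t\ge0$. Mills' inequality, applied to each component, gives $\rho(z)\ge V^{-1}(z-A)\mathbb P(Z>z)$ for $z>A$. Hence, for $t\ge3A$,
$$T'(t)=\frac{\varphi_1(t)}{\rho(T(t))}\le\frac{V\varphi_1(t)}{(t-2A)\bar\Phi(t)}\le V\,\frac{t+1}{t-2A}\le4V.$$
The same bound holds for $t\le-3A$.

Cut $\{|t|>3A\}$ into intervals of length $h/(4V)$ until $|t|$ exceeds $D\sqrt r$, and keep two unbounded intervals. The constant $D=D(V)$ is chosen below. Give each of these $O(r)$ intervals its Gaussian probability as weight. Its provisional node is the image under $T$ of its endpoint nearest to zero.

*The centre.* The interval $[T(-3A),T(3A)]$ has the fixed probability $a=\mathbb P(|\xi|\le3A)$. It contains $[-2A,2A]$ and lies in $[-B,B]$, where $B=4A\sqrt V$. Cut it into $k=\lceil4B/h\rceil$ equal cells. Each cell has length at most $h/2$ and probability at least
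$$\beta=\frac{4A}{k}(2\pi V)^{-1/2}e^{-(A+B)^2/2}.$$
Apply the greedy rule to the cell probabilities for $\lceil k\log(1/\beta)\rceil$ steps, placing each weight at the midpoint of its cell. The remaining mass is at most $\beta$, and we place it as one last weight at the midpoint of the first cell. Since $k=O(r^{2/3})$ and $\log(1/\beta)=O(r^{1/3})$, this uses $O(r)$ weights. None of them depends on the law of $Z$.

At each cell boundary, the discrete and continuous cumulative masses differ by at most $\beta$. The monotone coupling therefore matches each weight with points of its own cell or of an adjacent cell.

We have now defined $I$, with $|\zeta_I|\le|Z|+h$. Moreover, $|\zeta_I-Z|\le h$ outside the event $\mathcal B$ that $\xi$ falls in an unbounded interval, and $\mathbb P(\mathcal B)\le2e^{-D^2r/2}$.

*Correction of the nodes.* Let $\mathcal P$ be the space of polynomials of degree at most $r$ with $\mathbb EP(Z)=0$, normed by $\|P'\|$. Put
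$$z_i(P)=\zeta_i+2h\,\psi(P'(\zeta_i)),\qquad\psi(t)=\frac{t}{|t|+1/10}.$$
Note that $|\psi|\le1$, that $t\psi(t)\ge|t|-1/10$, and that $|z_I(P)|\le|Z|+1$.

Let $\|P'\|=1$ and $\omega=\sup_{|u|\le3h}|P'(Z+u)-P'(Z)|$. Taylor's formula and (2) give $\mathbb E\omega\le e^{3hC_0\sqrt r}-1\le1/20$. Outside $\mathcal B$,
$$\begin{aligned}P(z_I(P))-P(Z)&\ge2h\,\psi(P'(\zeta_I))P'(Z)-h|P'(Z)|-3h\omega\\&\ge h\big(|P'(Z)|-\tfrac15-7\omega\big).\end{aligned}$$
By (2), the variable $h|P'(Z)|+|P(z_I(P))-P(Z)|$ has $L^2$ norm at most $C^r$, where $C$ does not depend on $D$. The Cauchy–Schwarz inequality on $\mathcal B$ then gives
$$\sum_i\pi_iP(z_i(P))\ge h\Big(1-\frac15-\frac7{20}\Big)-C^re^{-D^2r/4}>0$$
if $D$ is large enough.

Consider the continuous map $\Psi:\mathcal P\to\mathcal P^*$ given by $\Psi(P)(R)=\sum_i\pi_iR(z_i(P))$. We have shown that $\Psi(P)(P)>0$ on the unit sphere. Identify $\mathcal P^*$ with $\mathcal P$ by an inner product. The linear homotopy from $\Psi$ to the identity does not vanish on the sphere, so by Brouwer degree theory $\Psi(P)=0$ for some $P$. The nodes $z_i(P)$ are the required ones. ∎

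**Proof of Theorem 1**

*Parts (a) and (b).* For (a), take $\tau=v_-/2$ and $V=2v_+/v_-$. For (b), take $\tau=M^2r^{-1/3}$ and $V=1$. Put $s=v_--\tau$. For large $r$, each $f\in\mathcal M$ is the density of $\sqrt\tau Z+\sqrt s\,\xi$, with $Z$ as in Proposition 1 and $\xi$ independent of $Z$. We use the weights of that proposition and the means $\sqrt\tau z_i$.

Let $b$ be measurable with $|b|\le1$, and put $u(z)=\mathbb E\,b(\sqrt\tau z+\sqrt s\,\xi)$. Expand $u(z)=\sum_ka_kh_k(z/\sqrt{2V})$. Gaussian integration by parts gives
$$a_k=\lambda^{k/2}\,\mathbb E\big[b(\sqrt{2V\tau+s}\,\xi)\,h_k(\xi)\big],\qquad\lambda=\frac{2V\tau}{2V\tau+s},$$
so $|a_k|\le\lambda^{k/2}$. The terms of degree at most $r$ are integrated exactly. Cramér's inequality therefore yields
$$|\mathbb Eu(Z)-\mathbb Eu(z_I)|\le\frac{4\lambda^{r/2}}{1-\sqrt\lambda}\,\mathbb E\,e^{(|Z|+1)^2/(8V)}\le\frac{C\lambda^{r/2}e^{r^{1/3}}}{1-\sqrt\lambda}.$$
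The supremum of the left side over $b$ is the $L^1$ error. In (a), $\lambda<1$ is constant, and in (b), $\lambda=O(r^{-1/3})$. Taking $r=\lfloor p/C(V)\rfloor$ proves both parts.

*Part (c), upper bound.* By scaling, let $v=1$. It suffices to show that the least $p$ achieving error $e^{-L}$ is asymptotic to $L^2/(2\log L)$.

Gauss quadrature replaces a probability measure on $[-M,M]$ by one with at most $k$ atoms in that interval and the same first $2k-1$ moments. After convolution with $\varphi_1$, the $L^1$ error is at most $2M^{2k}/\sqrt{(2k)!}$, by Taylor's formula and the bound $\|\varphi_1^{(j)}\|_1\le\sqrt{j!}$. Thus some number $\kappa(t)\sim t/\log t$ of atoms gives error at most $e^{-t}$.

Take $L$ to be an integer, start from the mixing measure, and proceed in stages $j=0,\dots,L-1$. At stage $j$, the remaining measure has mass at most $e^{-j}$. Replace it by a measure with $k=\kappa(L-j)$ atoms, at a cost of at most $e^{-L}$. Then remove $k$ weights by the greedy rule, which multiplies the mass by $(1-1/k)^k\le e^{-1}$. One last weight carries what remains at the end.

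These weights do not depend on the target. The error is at most $(L+2)e^{-L}$, and the number of weights is $1+\sum_{t\le L}\kappa(t)\sim L^2/(2\log L)$.

*Part (c), lower bound.* Let $k$ be large. For $0\le j\le k$, put $a_j=jM/k$ and $I_j=[a_j-k^{-3},a_j+k^{-3}]$. Suppose that the probability measures $Q=\sum_jw_j\delta_{a_j}$ and $\tilde Q$ satisfy $\|(Q-\tilde Q)*\varphi_1\|_1\le\varepsilon$. We claim that
$$(1+O(1/k))\,\tilde Q(I_j)=w_j+O\big((Ck)^k\varepsilon\big).\tag{3}$$

Define
$$\chi(t)=1-\frac{\sin(t/\sqrt k)}{t/\sqrt k},\qquad q=\prod_i\chi(\cdot-a_i),\qquad q_j=\prod_{i\ne j}\chi(\cdot-a_i).$$
Each product is the Fourier transform of a measure of total variation at most $2^{k+1}$, supported in $[-2\sqrt k,2\sqrt k]$. It therefore equals $b*\varphi_1$ for some $b$ with $|b|\le C^k$. Hence
$$\int q\,d\tilde Q\le C^k\varepsilon,\qquad\Big|\int q_j\,d\tilde Q-w_jq_j(a_j)\Big|\le C^k\varepsilon.$$
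Since $\chi(t)\ge c\min(t^2/k,1)$, we have $q_j\le Ck^7q$ outside $I_j$, and
$$q_j(a_j)\ge(c/k^3)^k\big(j!(k-j)!\big)^2\ge(Ck)^{-k}.$$
Finally, $|\chi'(t)/\chi(t)|\le C/|t|$ for $0<|t|\le\sqrt k$, so $q_j/q_j(a_j)=1+O(1/k)$ on $I_j$. This proves (3).

Now let the weights $\pi_1\ge\dots\ge\pi_p>0$ achieve error $\varepsilon=e^{-L}$ for every target. Put $R_i=\sum_{j\ge i}\pi_j$ and $t_i=-\log R_i$. Fix $0<\eta<1/2$ and let $L$ be large. For an index $i$ with $R_{i+1}<1/2$ and $t_i\le(1-\eta)L$, put $k=\lfloor(1-\eta)(L-t_i)/\log L\rfloor$. We show that
$$R_{i+1}\ge(1-\eta)^2k\pi_i.\tag{4}$$

This is clear if $\pi_i<R_i/L$. Otherwise, take $w_1=\dots=w_k=u:=\min((1-\eta)\pi_i,1/k)$ and $w_0=1-ku$. Then $u\ge R_i/(2L)$, whereas $(Ck)^k\varepsilon\le L^k\varepsilon\le R_ie^{-\eta^2L}$. By (3), the approximating measure gives each of $I_1,\dots,I_k$ a mass between $(1-\eta)u$ and $(1+\eta)u<\pi_i$. These intervals thus contain only weights of index greater than $i$, and $R_{i+1}\ge(1-\eta)ku$. Since $R_{i+1}<1/2$, we cannot have $u=1/k$, and (4) follows.

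By (4), $t_{i+1}-t_i\le\pi_i/R_{i+1}\le(1-\eta)^{-2}/k$, so
$$(t_{i+1}-t_i)(L-t_i)\le(1-\eta)^{-4}\log L.$$
The intervals $[t_i,t_{i+1}]$ under consideration cover $(\log2,(1-\eta)L)$. Summing over them gives
$$p\,(1-\eta)^{-4}\log L\ge\int_{\log2}^{(1-\eta)L}(L-t)\,dt=(1-\eta^2+o(1))\frac{L^2}2.$$
Letting $\eta\to0$ completes the proof. ∎

## 3 Mixtures of multilayer perceptrons and gated experts

**The two models and the regularity conditions**

Let the input $x\in\mathbb R^l$, for instance the last $l$ values of a stationary series, have law $\mu$. The true conditional density is the gated mixture
$$g^0(y\mid x)=\sum_{j=1}^Kw_j(x)\,\varphi_{v_j(x)}(y-m_j(x)).$$
We make the following hypothesis.

**(H)** The law $\mu$ has a positive density. The $w_j$ are positive, of class $C^1$, and sum to one. The $m_j$ and $v_j$ are continuous, with $|m_j|\le M$ and $v_-\le v_j\le v_+$. For $x$ in a dense set, the $K$ pairs $(m_j(x),v_j(x))$ are distinct.

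Let $\mathcal G_p$ be the class of ungated mixtures
$$g(y\mid x)=\sum_{i=1}^p\pi_i\,\varphi_{\sigma_i^2}(y-F_i(x)).$$
Here $\pi$ is any probability vector, the $\sigma_i$ are any positive constants, and the $F_i$ are perceptrons with one hidden layer of any number of hyperbolic tangent units. The least expected loss of log-likelihood per observation is
$$E_p=\inf_{g\in\mathcal G_p}\int\mathrm{KL}\big(g^0(\cdot\mid x),g(\cdot\mid x)\big)\,d\mu(x).$$
Its behaviour depends on the law of the active expert's variance, $\Lambda_x=\sum_jw_j(x)\delta_{v_j(x)}$.

**Theorem 2.** *Under (H), exactly one of the following cases occurs. The bounds hold for large $p$, with constants depending on $g^0$ and $\mu$.*

*(i) All the $w_j$ and $v_j$ are constant. Then $E_p=0$ for $p\ge K$.*

*(ii) $\Lambda_x$ is constant and some $w_j$ is not. Then $e^{-Cp\log p}\le E_p\le e^{-cp\log p}$.*

*(iii) $\Lambda_x$ is not constant. Then $e^{-Cp}\le E_p\le e^{-cp}$.*

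*The lower bounds remain valid for arbitrary measurable $F_i$.*

**A lower bound by counting sign changes**

For a signed sum $f=\sum_{i=1}^nc_i\varphi_{u_i}(\cdot-y_i)$ and a polynomial $P$, write
$$U_s=\sum_{u_i>s}c_i\varphi_{u_i-s}(\cdot-y_i),\qquad P_s=P*\varphi_s.$$
Thus $U_s$ consists of the wide terms of $f$, deconvolved by $\varphi_s$. The next lemma limits how well the narrow terms can cancel them.

**Lemma 2.** *Let $N\ge2n$, $\theta>0$ and $s_1>\dots>s_J>0$. Let $S_j$ be bounded measurable subsets of $\{|U_{s_j}|>J\theta\}$. Then some nonzero polynomial $P$ of degree at most $N$ satisfies*
$$\theta\sum_{j=1}^J\int_{S_j}|P_{s_j}|\le\Big|\int Pf\Big|.$$

*Proof.* The left side is the support function of the convex set of functionals $P\mapsto\sum_j\int\psi_jP_{s_j}$, where $|\psi_j|\le\theta\mathbf 1_{S_j}$. If the lemma fails, the functional $P\mapsto-\int Pf$ is interior to this set. We can then choose the $\psi_j$ so that
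$$\tilde f=f+\sum_j\psi_j*\varphi_{s_j}$$
has vanishing moments of orders $0,\dots,N-1$ and a nonzero moment of order $N$. Such a function has at least $N$ sign changes.

Now follow $U_s+\sum_{s_j>s}\psi_j*\varphi_{s_j-s}$ as $s$ decreases from $\infty$ to $0$. It starts at zero, ends at $\tilde f$, and changes in three ways.

- It is convolved with Gaussian densities. This does not increase the number of sign changes of a signed measure, since the Gaussian kernel is totally positive (Karlin, 1968).
- At $s=s_j$, the function $\psi_j$ is added. No sign changes, because on $S_j$ the total perturbation is at most $J\theta<|U_{s_j}|$ both before and after.
- At $s=u_i$, a Dirac mass is added (after $\psi_j$ if $u_i=s_j$). The first mass creates no sign change, and each later one creates at most two.

So $\tilde f$ has at most $2n-2<N$ sign changes, a contradiction. ∎

We now fix the input and drop it from the notation. Let
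$$g^0=\sum_{j=1}^Kw_j\varphi_{v_j}(\cdot-m_j),\qquad g=\sum_{i=1}^p\pi_i\varphi_{\sigma_i^2}(\cdot-z_i),$$
where $|m_j|\le M$ and $v_-\le v_j\le v_+$, and $g$ is any Gaussian mixture. Suppose that $\|g-g^0\|_1\le\varepsilon=e^{-L}$ with $L$ large.

Put $y_*=M+\sqrt{2v_+L}$. The set $\{|y|>y_*\}$ has mass at most $2\varepsilon$ under $g$. A Gaussian law with $|z_i|>y_*$ or $\sigma_i^2>4v_+$ gives it mass at least $\bar\Phi(y_*/(2\sqrt{v_+}))\ge2\sqrt\varepsilon$. Such components therefore have total weight at most $\sqrt\varepsilon$. Delete them, and let $f$ be $g^0$ minus the remaining components.

Then $\|f\|_1\le2\sqrt\varepsilon$. The Cauchy–Schwarz inequality and the bound $t^k\le4^kk!\,e^{t/4}$ give
$$\Big|\int y^kf\Big|\le2\varepsilon^{1/4}\big(C(L+k)\big)^{k/2}\le C^{k+1}\sqrt{k!}\;\varepsilon^{1/8}.$$
Put $N=2(p+K)$. For $P=\sum_{k\le N}a_ky^k$, put $\|P\|_*=\max_k|a_k|\sqrt{k!}$. We obtain
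$$\Big|\int Pf\Big|\le C^N\varepsilon^{1/8}\|P\|_*.\tag{5}$$
We shall also use the expansion
$$P_s(z)=\sum_ka_k\sum_{2j\le k}\frac{k!}{(k-2j)!\,j!\,2^j}\,z^{k-2j}s^j.\tag{6}$$

Let $\Lambda^0=\sum_jw_j\delta_{v_j}$ and $\Lambda=\sum_i\pi_i\delta_{\sigma_i^2}$. In the next two propositions, the constants and the threshold on $p$ depend only on $K,M,v_-,v_+$ and on $a,b,\delta$ or $d$.

**Proposition 2.** *Let $0<a<b$ and $\delta>0$. Suppose that $\Lambda^0([b,\infty))\ge\Lambda((a,\infty))+\delta$, or that this holds with $\Lambda$ and $\Lambda^0$ exchanged. Then $\|g-g^0\|_1>e^{-C_1p}$ for large $p$.*

**Proof of Proposition 2**

Suppose that $\|g-g^0\|_1\le\varepsilon=e^{-C_1p}$, and define $f$ as above. Let $s\in[a,(a+b)/2]$. Among the terms of $U_s$, taken with positive signs, let $\alpha$ collect those of original variance at least $b$ from the mixture on the larger side of the hypothesis. Let $\gamma$ collect all the terms from the other mixture. Then
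$$|U_s|\ge\alpha-\gamma,\qquad\int(\alpha-\gamma)\ge\delta-\sqrt\varepsilon,\qquad\alpha\le(b-a)^{-1/2}.$$

Choose $B=B(M,v_+,\delta)$ so that $g^0$ has mass at most $\delta/16$ outside $[-B,B]$. The mass of $\alpha$ outside this interval is at most twice that of $\alpha*\varphi_s$, which is bounded by $g$ or by $g^0$. Hence $\int_{-B}^B(\alpha-\gamma)\ge\delta/2$ for large $p$. Since $\alpha$ is bounded, the set $\{|U_s|>\delta/(8B)\}\cap[-B,B]$ has measure at least some $c>0$.

Apply Lemma 2 to these sets, at $J=N+1$ equally spaced values of $s$ spanning $[a,(a+b)/2]$, with $\theta=\delta/(8BJ)$. By Lemma 1 and (5), the resulting polynomial satisfies
$$|P_{s_j}(z)|\le C^N\varepsilon^{1/8}\|P\|_*\qquad\text{for all }j\text{ and all complex }|z|\le1.$$
Lagrange interpolation in $s$, estimated as in Lemma 1, extends this bound to all complex $|s|\le1$, with a larger $C$. By Cauchy's estimates, the bound then holds for every coefficient in (6).

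The coefficients of $s^j$ and $zs^j$ are $a_{2j}(2j-1)!!$ and $a_{2j+1}(2j+1)!!$. Since $(2j-1)!!\ge2^{-j}\sqrt{(2j)!}$ and $(2j+1)!!\ge\sqrt{(2j+1)!}$, we obtain $\|P\|_*\le C^N\varepsilon^{1/8}\|P\|_*$. This is false if $C_1$ is large. ∎

**Proposition 3.** *Let $0<d\le1/4$, and suppose that $\max(|m_j-m_1|,|v_j-v_1|)\ge4d$ for all $j\ne1$. There is $C_2$ such that, for large $p$, the bound $\|g-g^0\|_1\le p^{-C_2p}$ implies*
$$\Big|w_1-\sum_{i\in\mathcal I}\pi_i\Big|\le4^{-p}\qquad\text{for some }\mathcal I\subset\{1,\dots,p\}.$$

**Proof of Proposition 3**

Put $\varepsilon=p^{-C_2p}$ and $\ell=p^{-2}$, and define $f$ as above. Choose $s_-\in[v_1-2\ell,v_1-\ell]$ and $s_+\in[v_1+\ell,v_1+2\ell]$ so that no variance occurring in $f$ lies in $(s_\pm,s_\pm+\ell^2)$. This is possible because $(p+K)\ell^2<\ell$. Let $s$ be either value, and put $B=M+1$.

We first show that $\{|U_s|>p^{-p}\}\cap[-B,B]$ has measure less than $\ell/2$. Otherwise, Lemma 2 with $J=1$, Lemma 1 and (5) give a nonzero $P$ such that every coefficient of the polynomial $P_s$ is at most $p^{Cp}\varepsilon^{1/8}\|P\|_*$ in absolute value. Formula (6) with $-s$ in place of $s$ recovers $P$ from $P_s$. Hence $\|P\|_*\le p^{Cp}\varepsilon^{1/8}\|P\|_*$, which is false if $C_2$ is large.

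Every term of $U_s$ has variance at least $\ell^2$, so Cramér's inequality gives $|U_s^{(k)}|\le2\ell^{-k-1}\sqrt{k!}$. In any subinterval of $[-B,B]$ of length $\ell$, use Lemma 1 to choose $p+1$ interpolation points at which $|U_s|\le p^{-p}$. The Lagrange remainder formula gives
$$|U_s|\le C^pp^{-p}+\frac{2}{\ell\sqrt{(p+1)!}}\le p^{-p/3}\qquad\text{on }[-B,B].$$

Now consider
$$W=U_{s_-}-U_{s_+}*\varphi_{s_+-s_-}=\sum_{s_-<u_i\le s_+}c_i\varphi_{u_i-s_-}(\cdot-y_i).$$
A Gaussian law of variance at most $s_+-s_-\le4p^{-2}$ has mass $O(e^{-cp^2})$ at distance more than $d/2$ from its mean. Also $|U_{s_+}|\le2p^2$ everywhere. Hence $|W(z)|\le3p^{-p/3}$ for $|z-m_1|\le3d$. The first component of $g^0$ appears in $W$, and any other component of $g^0$ that appears has its mean at least $4d$ from $m_1$.

Integrate $W$ over $d/2\le|z-m_1|\le3d$. This shows that the components of $g$ which appear in $W$ and satisfy $d\le|z_i-m_1|\le5d/2$ have total weight $O(p^{-p/3})$. Next integrate $W$ over $|z-m_1|\le2d$. This gives $w_1=\sum_{i\in\mathcal I}\pi_i+O(p^{-p/3})$, where $\mathcal I$ indexes the components of $g$ which appear in $W$ and satisfy $|z_i-m_1|<d$. ∎

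**Proof of Theorem 2**

If $\Lambda_x$ is constant, each $v_j$ is continuous with finitely many values, hence constant. The three cases are therefore exhaustive, and they are clearly exclusive.

The perceptrons are dense in $L^2(\mu)$ (Hornik, 1991). In case (i), use the true weights and variances. By convexity the divergence is at most $\sum_jw_j(m_j-F_j)^2/(2v_j)$, so $E_K=0$.

*Upper bounds.* In case (iii), apply Theorem 1(a) with $p-1$ components. In case (ii), group the experts by variance. Each group has constant total probability, and we apply Theorem 1(b) to it with $\lfloor(p-1)/K\rfloor$ components. In both cases we obtain fixed weights and variances with which every $g^0(\cdot\mid x)$ is approximated within $\varepsilon$ in $L^1$. Here $\varepsilon=e^{-cp}$ in case (iii) and $\varepsilon=e^{-cp\log p}$ in case (ii).

The map $x\mapsto g^0(\cdot\mid x)$ is continuous into $L^1$. We may therefore take the means constant on the cells of a fine partition of a large cube, and zero outside it. Approximating these step functions by perceptrons gives $g_1\in\mathcal G_{p-1}$ with $\int\|g^0-g_1\|_1\,d\mu\le2\varepsilon$.

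Put $g=(1-\varepsilon)g_1+\varepsilon\varphi_{2v_+}\in\mathcal G_p$, so that $g^0/g\le C/\varepsilon$. For $R\ge1$ and $0\le t\le R$, we have $t\log t-t+1\le(1+\log R)|t-1|$. Hence $E_p\le4\varepsilon(1+\log(C/\varepsilon))$.

*Lower bound in (ii).* Say that $w_1$ is not constant. By (H), there is a closed cube $O$ on which one partial derivative of $w_1$ stays away from zero and the separation in Proposition 3 holds with a fixed $d$. For any $\pi$, consider the $x\in O$ at which $w_1(x)$ is within $4^{-p}$ of one of the $2^p$ subset sums. They form a set of Lebesgue measure $O(2^{-p})$, uniformly in $\pi$. For large $p$, its $\mu$-measure is at most $\mu(O)/2$. On the rest of $O$, the $L^1$ error exceeds $p^{-C_2p}$, and Pinsker's inequality gives the bound.

*Lower bound in (iii).* Take two inputs with different laws $\Lambda_x$, and a point $t>0$, an atom of neither, at which their tail probabilities differ. By continuity, there are balls $O_1,O_2$ and numbers $u$, $\delta>0$ and $d\in(0,t)$ such that
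$$\Lambda_x([t+d,\infty))\ge u+\delta\ \text{ on }O_1,\qquad\Lambda_x((t-d,\infty))\le u-\delta\ \text{ on }O_2.$$
The variance law $\Lambda$ of $g$ does not depend on $x$. If $\Lambda((t,\infty))\le u$, Proposition 2 applies throughout $O_1$ with $(a,b)=(t,t+d)$. Otherwise it applies throughout $O_2$ with $(a,b)=(t-d,t)$. Pinsker's inequality again gives the bound. ∎

## 4 Some examples

### 4.1 Gated and Markov-switching series

Let $Y_t=\pm\tanh(Y_{t-1})+\varepsilon_t$ be stationary, with standard Gaussian noise, where the plus sign has probability $(1+e^{-Y_{t-1}})^{-1}$. This is case (ii). Changing the noise variance of one regime by any amount moves the model to case (iii). A single expert with a nonconstant conditional variance satisfying (H) is also in case (iii).

Consider next a stationary series driven by distinct one-lag perceptrons with Gaussian noises, whose regimes $X_t$ follow a finite irreducible Markov chain. The law of $Y_t$ given $Y_{t-1}=x$ is a gated mixture, with the smooth positive gate $w_j(x)=\mathbb P(X_t=j\mid Y_{t-1}=x)$. Theorem 2 then gives the loss in the one-lag likelihood caused by treating the switches as independent.

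### 4.2 The number of components at a given sample size

Olteanu and Rynkiewicz use the penalty $\frac12p\log n$. The population counterpart of their criterion is $nE_p+\frac12p\log n$.

**Corollary 1.** *Under (H), every minimizer $p_n$ of this population criterion is of exact order $\log n/\log\log n$ in case (ii), and of exact order $\log n$ in case (iii).*

*Proof.* Let $b_n$ be the stated order. By Theorem 2, $nE_p\le1$ for some $p=O(b_n)$. Comparison with this $p$ gives $p_n=O(b_n)$ and $E_{p_n}=O(n^{-1}\log^2n)$. Since $E_p$ is nonincreasing and positive, $p_n\to\infty$. The lower bounds of Theorem 2 then give $p_n\ge cb_n$. ∎

The corollary does not describe the sample criterion, which requires a bound on the width.

## 5 Conclusion and future work

Under (H), we have determined up to constant factors how many ungated perceptrons replace a gate at a given accuracy. The answer depends on whether the law of the noise variance changes with the input.

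Two questions remain open. The first is to find the constants in the exponents of Theorem 2. The second concerns the width, for which our construction gives no useful bound. A joint rate in the numbers of components and hidden units would open the way to studying the penalized-likelihood estimate itself on gated data.
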